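\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib}
\usepackage[letterpaper,textheight=9in,textwidth=6in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\title{A Short Proof of the Error Bound for SGD-Influence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{abstract}
SGD-influence measures how a model trained with stochastic gradient descent (SGD) changes when one instance is left out.
The main theorem of Hara, Nitanda, and Maehara bounds the error of a linear estimator of this change for non-convex losses.
Existing proofs of such bounds estimate the drift between two runs of SGD, unroll the error into a sum of matrix products, and evaluate the resulting series.
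We replace these steps with a single induction, which uses Taylor's inequality once and closes by $1+2x \le (1+x)^2$.
The proof yields the theorem with explicit constants and with the prefactor $T$ reduced to $1/(2T)$, where $T$ is the number of steps.
Separately, we show that the companion bound stated for strongly convex losses is false, and we give the correct constant.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Deciding whether to discard a training instance requires knowing what the model would have been without it.
Retraining once per instance is too expensive, and classical influence functions~\citep{koh2017understanding} are justified at the minimizer of a strongly convex loss.
\citet{hara2019data} avoided both difficulties by linearizing SGD along its recorded trajectory.
The theoretical support for their method is an answer to the following problem.

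\begin{problem}[Error Evaluation]
Without assuming convexity, bound the gap between the true effect of removing an instance from SGD and its linear estimate.
\end{problem}

Their main theorem~\citep[Theorem~6]{hara2019data} concerns one-epoch SGD with $T$ steps and learning rate $\eta = O(\gamma/\sqrt{T})$.
If the gradient of the loss is bounded by $G$, and the Hessian is $L$-Lipschitz and bounded by $\Lambda$, it states that the gap $e_T$ satisfies
\begin{align}
    e_T \le \exp\big(O(\gamma \Lambda \sqrt{T})\big) \, \frac{\gamma^2 T G^2 L}{\Lambda} .
    \label{eq:target}
\end{align}

How little is needed to prove this?
The original proof linearizes each step in the direction of the \emph{true} influence.
That vector is unknown, so it needs an estimate of its own, and the remainders must then be transported to the last step and summed.
We expand in the direction of the \emph{estimated} influence, whose norm grows by at most $1+\eta\Lambda$ per step by its definition.
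The square of this growth rate is at least $1 + 2\eta\Lambda$.
One $\eta\Lambda$ pays for the amplification of the old error and the other pays for the new Taylor remainder, so there is nothing to sum.

This note makes three contributions.
\begin{itemize}
    \item We prove (\ref{eq:target}) by one induction (Theorem~\ref{th:nonconvex}). The entire proof is Appendix~\ref{app:nonconvex}.
    \item The original statement bounds the Hessian only from above, whereas its proof uses a bound on both sides. We also derive (\ref{eq:target}) under the printed one-sided assumption. The constant in $O(\cdot)$ then depends on $GL/\Lambda^2$, and we show that it cannot be universal (Theorem~\ref{th:onesided}).
    \item We disprove the other theorem of \citet{hara2019data}, on strongly convex losses, and correct it (Theorem~\ref{th:convex}).
\end{itemize}

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, and $\Phi'$ for the Jacobian of a map $\Phi : \mathbb{R}^p \to \mathbb{R}^p$.
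The constants $\gamma$ and $\Lambda$ are positive.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}

Let $z_1, \ldots, z_N$ be the training instances.
Throughout, the loss $\ell(z;\theta)$ is twice differentiable in $\theta \in \mathbb{R}^p$, and $g(z;\theta)$ is its gradient.

\paragraph{SGD}
Fix mini-batches $S_t$, learning rates $\eta_t > 0$, and an initial parameter $\theta^{[1]}$.
For $t = 1, \ldots, T-1$, SGD computes
\begin{align*}
    \theta^{[t+1]} = F_t(\theta^{[t]}), \qquad F_t(\theta) := \theta - \frac{\eta_t}{|S_t|} \sum_{i \in S_t} g(z_i;\theta) .
\end{align*}
As in both theorems of \citet{hara2019data}, SGD runs for one epoch, so that the index $j$ belongs to exactly one mini-batch $S_{\pi(j)}$.

\paragraph{Calculus}
We use two textbook facts.
A differentiable map with $\|\Phi'\| \le q$ everywhere is $q$-Lipschitz.
If $\Phi'$ is $K$-Lipschitz, then Taylor's inequality
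\begin{align}
    \|\Phi(\theta + h) - \Phi(\theta) - \Phi'(\theta) h\| \le \frac{K}{2} \|h\|^2
    \label{eq:taylor}
\end{align}
holds, because the vector on the left is $\int_0^1 (\Phi'(\theta + sh) - \Phi'(\theta)) h \, ds$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{SGD-Influence}

We recall the quantity to be estimated.

\begin{definition}[SGD-Influence; \citealp{hara2019data}]
Let $\theta_{-j}^{[t]}$ be the iterates obtained from $\theta^{[1]}$ when the term $i=j$ is deleted from the sum in $F_{\pi(j)}$, the denominator being unchanged.
The \emph{SGD-influence} of $z_j$ at step $t$ is $\theta_{-j}^{[t]} - \theta^{[t]}$.
\end{definition}

The two runs agree up to step $\pi(j)$.
At step $\pi(j)+1$, the SGD-influence equals
\begin{align*}
    v := \frac{\eta_{\pi(j)}}{|S_{\pi(j)}|} \, g(z_j; \theta^{[\pi(j)]}) .
\end{align*}
From then on, both runs apply the same maps: $\theta_{-j}^{[t+1]} = F_t(\theta_{-j}^{[t]})$ for $t > \pi(j)$.

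%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Estimating SGD-Influence}

This section recalls the estimator and states the results.
The proofs are in Appendix~\ref{app:proof}.

\subsection{The Estimator}

Let $Z_t := F_t'(\theta^{[t]}) = I - \frac{\eta_t}{|S_t|} \sum_{i \in S_t} \nabla_\theta^2 \ell(z_i;\theta^{[t]})$, and define
\begin{align*}
    \Delta^{[\pi(j)+1]} := v, \qquad \Delta^{[t+1]} := Z_t \Delta^{[t]} \quad (t > \pi(j)) .
\end{align*}
The estimator of \citet{hara2019data} is $\Delta\theta_{-j} := \Delta^{[T]} = Z_{T-1} \cdots Z_{\pi(j)+1} v$.
For $t > \pi(j)$, we denote the estimation error by
\begin{align*}
    e_t := \|\theta_{-j}^{[t]} - \theta^{[t]} - \Delta^{[t]}\| .
\end{align*}
Thus $e_t$ is the distance from the counterfactual model $\theta_{-j}^{[t]}$ to the predicted model $\theta^{[t]} + \Delta^{[t]}$, and $e_{\pi(j)+1} = 0$.
Our proof applies one SGD step to these two models.

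\subsection{Properties of $\Delta\theta_{-j}$}

\paragraph{Non-Convex Loss}
The following is the main theorem, with all constants made explicit.

\begin{theorem}
\label{th:nonconvex}
Suppose that $\nabla_\theta^2 \ell(z;\theta)$ is $L$-Lipschitz in $\theta$, that $\|\nabla_\theta^2 \ell(z;\theta)\| \le \Lambda$ for all $z, \theta$, and that $\eta_t \le \eta$ for all $t$.
Then, for $k \ge 0$ and $t = \pi(j) + 1 + k \le T$,
\begin{align}
    e_t \le \frac{L \|v\|^2}{2\Lambda} \left( (1+\eta\Lambda)^{2k} - 1 \right) .
    \label{eq:main}
\end{align}
In particular, if $\|g(z;\theta)\| \le G$ and $\eta \le c\gamma/\sqrt{T}$ for a constant $c \ge 1$, then
\begin{align}
    \|(\theta_{-j}^{[T]} - \theta^{[T]}) - \Delta\theta_{-j}\| \le \exp\big(2c^3 \gamma\Lambda\sqrt{T}\big) \, \frac{\gamma^2 G^2 L}{2 T \Lambda} .
    \label{eq:rate}
\end{align}
\end{theorem}

Since $1/(2T) \le T$, the bound (\ref{eq:rate}) implies (\ref{eq:target}) for every $T$, with a constant in $O(\cdot)$ that does not depend on the loss.

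The assumption printed by \citet{hara2019data} is $\nabla_\theta^2 \ell \prec \Lambda I$.
Their proof uses $\|Z_t\| \le 1 + \eta\Lambda$, and thus treats $\Lambda$ as a bound on the norm, as we did above.
The next theorem covers the literal reading.

\begin{theorem}
\label{th:onesided}
Keep the assumptions of (\ref{eq:rate}), but replace $\|\nabla_\theta^2 \ell(z;\theta)\| \le \Lambda$ with $\nabla_\theta^2 \ell(z;\theta) \prec \Lambda I$.
Then (\ref{eq:rate}), and hence (\ref{eq:target}), holds with the exponent multiplied by $\rho := \max\{1, 2\sqrt{GL}/\Lambda\}$.
Under these assumptions, (\ref{eq:target}) does not hold with a constant in $O(\cdot)$ that depends on $c$ alone.
\end{theorem}

\paragraph{Convex Loss}
Let $h_j(a) := \|v\| \prod_{s=\pi(j)+1}^{T-1} (1 - \eta_s a)$.
Under the assumptions of the next theorem, \citet[Theorem~5]{hara2019data} state that
\begin{align}
    e_T \le \sqrt{2 (h_j(\lambda)^2 + h_j(\Lambda)^2)} .
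    \label{eq:claimed}
\end{align}
This inequality is false.
Strongly convex steps can turn the SGD-influence until it points opposite to its estimate.

\begin{theorem}
\label{th:convex}
Suppose that $\lambda I \prec \nabla_\theta^2 \ell(z;\theta) \prec \Lambda I$ for all $z, \theta$, where $\lambda > 0$, and that $\eta_t \le 1/\Lambda$ for all $t$.
Then $e_T \le 2 h_j(\lambda)$.
The constant $2$ cannot be reduced, even when $p = 2$ and $h_j(\Lambda) = 0$.
In particular, (\ref{eq:claimed}) fails in general.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Related Studies}

\paragraph{Influence Estimation}
Apart from \citet{hara2019data}, the closest study is that of \citet{shi2025cross}, who analyze the estimator and a corrected version of it over several epochs.
They bound the local Taylor remainder by the square of the true influence, estimate that influence separately, and unroll the error recursion.
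A bound of the same order as (\ref{eq:main}) can also be obtained along that route, so what we claim for Theorem~\ref{th:nonconvex} is the simpler argument rather than the rate.
\citet{wang2025capturing} regard the estimator as a derivative in the weight of the instance, and obtain a bound independent of $T$ under additional decay assumptions on the learning rates and Hessians.
\citet{qiao2025hessian} use the same linear recursion for unlearning, again with a separate estimate of the drift.
For AdamW, \citet{liu2026finite} and \citet{deng2026faithful} decompose the error into propagated local residuals.
The error proxy of \citet{deng2026faithful} already expresses these residuals through the squared norm of the estimated influence.

\paragraph{Stability and Numerical Analysis}
Our ingredients are classical.
The Lipschitz property of an SGD step underlies the stability analysis of \citet{hardt2016train}.
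Inserting a comparison sequence into a recursion, and splitting the error into a propagated part and a local defect, is the standard approach to one-step methods for differential equations~\citep{hairer1993solving}.
The derivative estimate behind Theorem~\ref{th:onesided} is the argument of \citet{landau1913einige}.
The example for Theorem~\ref{th:convex} adapts the fact that slowly turning projections rotate a vector with little loss of length, which is familiar from polarizers and repeated quantum measurements~\citep{aharonov1980meaning}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion}

We proved the non-convex error bound for SGD-influence by a single induction that compares the counterfactual model with the predicted model.
The bound holds with a loss-independent exponent constant when the Hessian is bounded in norm, and with a necessarily loss-dependent one when it is bounded only from above.
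For strongly convex losses, the published bound fails, and $2h_j(\lambda)$ is a valid replacement with the best constant.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Relation to Hara et al.\ (2019)}

\subsection{Brief Review}

The original proof of (\ref{eq:target}) has four steps.
\begin{enumerate}
    \item It writes the difference of gradients between the two runs through a Hessian at an intermediate point, taken from the proof of their Lemma~7. Such a point need not exist when $p > 1$, but an average of Hessians over the segment repairs this.
    \item It unrolls the error into a sum of residuals, each multiplied by a product of the matrices $Z_t$.
    \item It controls the residuals by the drift estimate $\|\theta_{-j}^{[t]} - \theta^{[t]}\| \le 2\eta G T$, which uses the gradient bound along both runs.
    \item It sums a geometric series.
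\end{enumerate}

\subsection{Relation to the Present Proof}

We replace the first step with (\ref{eq:taylor}) and omit the other three.
The drift estimate disappears because the Taylor remainder involves only $\Delta^{[t]}$.
The unrolling and the series disappear because (\ref{eq:main}) reproduces itself from one step to the next.
As a result, the gradient bound is needed at a single point, to obtain $\|v\| \le \eta G$.
This accounts for the factor $T^2$ saved in the prefactor.
The growth rate in (\ref{eq:main}) is $(1+\eta\Lambda)^2$ per step, compared with $1+\eta\Lambda$ in the original calculation, and both give the factor $\exp(O(\gamma\Lambda\sqrt{T}))$ of the theorem.

The original proof of (\ref{eq:claimed}) breaks at the inequality $-\langle \theta_{-j}^{[T]} - \theta^{[T]}, \Delta\theta_{-j} \rangle \le h_j(\Lambda)^2$.
The number $h_j(\Lambda)$ bounds the norms of these two vectors from below, not from above.

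%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorems}
\label{app:proof}

\subsection{Proof of Theorem~\ref{th:nonconvex}}
\label{app:nonconvex}

\begin{proof}
Let $q := 1 + \eta\Lambda$ and $A := L\|v\|^2/(2\Lambda)$.
The Jacobian $F_t'$ is $\eta L$-Lipschitz and has norm at most $q$.
Hence $F_t$ is $q$-Lipschitz, and $\|\Delta^{[t]}\| \le q^k \|v\|$ for $t = \pi(j)+1+k$.
The claim $e_t \le A(q^{2k} - 1)$ holds for $k = 0$.
If it holds for $k$, then by (\ref{eq:taylor}),
\begin{align*}
    e_{t+1}
    &\le \|F_t(\theta_{-j}^{[t]}) - F_t(\theta^{[t]} + \Delta^{[t]})\| + \|F_t(\theta^{[t]} + \Delta^{[t]}) - F_t(\theta^{[t]}) - Z_t \Delta^{[t]}\| \\
    &\le q \, e_t + \frac{\eta L}{2} q^{2k} \|v\|^2
    \le A \left( (1 + 2\eta\Lambda) q^{2k} - q \right)
    \le A (q^{2k+2} - 1) .
\end{align*}
This proves (\ref{eq:main}).
For (\ref{eq:rate}), substitute $\|v\|^2 \le c^2\gamma^2 G^2/T$ and $q^{2k} \le y := \exp(2c\gamma\Lambda\sqrt{T})$, and use Bernoulli's inequality $c^2 (y-1) \le y^{c^2}$.
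\end{proof}

\subsection{Proof of Theorem~\ref{th:onesided}}

\begin{proof}
Apply (\ref{eq:taylor}) to $g(z;\cdot)$ and all $h$ of norm $r > 0$.
This gives $\|\nabla_\theta^2 \ell(z;\theta)\| \le 2G/r + Lr/2$.
The infimum over $r$ is $2\sqrt{GL} \le \rho\Lambda$.
Theorem~\ref{th:nonconvex} therefore applies with $\rho\Lambda$ in place of $\Lambda$, and the first claim follows since $\rho \ge 1$.

For the second claim, take $p = j = \gamma = c = 1$, $S_t = \{t\}$, $\eta_t = \eta = 1/\sqrt{T}$, $\theta^{[1]} = \eta$, and
\begin{align*}
    \ell(z_1;\theta) = \theta, \qquad \ell(z_t;\theta) = -\log\cosh\theta \quad (t \ge 2) .
\end{align*}
These losses are concave, and the assumptions hold with $G = 1$, $L = 2$, and every $\Lambda > 0$.
For $t \ge 2$ we have $\theta^{[t]} = 0$ and $Z_t = 1 + \eta$, so $\Delta\theta_{-1} = \eta(1+\eta)^{T-2}$.
Each step moves the parameter by at most $\eta$, so $|\theta_{-1}^{[T]}| \le \sqrt{T}$.
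Thus $e_T \ge \exp((1 - o(1))\sqrt{T})$ as $T \to \infty$.
If (\ref{eq:target}) held with exponent $C\gamma\Lambda\sqrt{T}$ for a universal $C > 0$, the choice $\Lambda = 1/(2C)$ would give $e_T \le 4CT\exp(\sqrt{T}/2)$, a contradiction for large $T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:convex}}

\begin{proof}
We have $0 \preceq F_t' \preceq (1 - \eta_t\lambda) I$ everywhere.
Hence both $\theta_{-j}^{[T]} - \theta^{[T]}$ and $\Delta\theta_{-j}$ have norm at most $h_j(\lambda)$, which gives the upper bound.

For sharpness, fix an integer $n \ge 3$ and $\varepsilon > 0$, and let $\alpha := \pi/n$.
For $0 \le k \le n$, let $a_k := (\cos k\alpha, \sin k\alpha)$, and let $b_k$ be a unit vector orthogonal to $a_k$.
Take $T = n+2$, $j = 1$, $S_t = \{t\}$, $\eta_t = 1$, $\theta^{[1]} = a_0$, and
\begin{align*}
    \ell(z_1;\theta) &= \frac{1}{4}\|\theta + a_0\|^2, \\
    \ell(z_{k+1};\theta) &= \frac{1}{2}\|\theta\|^2 - \frac{1}{4}\langle a_k, \theta\rangle^2 - \frac{\varepsilon^2}{2} \log\cosh\frac{\langle b_k, \theta\rangle}{\varepsilon} \quad (1 \le k \le n) .
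\end{align*}
The first Hessian is $I/2$, and the others have eigenvalues $1/2$ and $1 - \frac{1}{2}\cosh^{-2}(\langle b_k, \theta\rangle/\varepsilon) \in [1/2, 1)$.
The assumptions therefore hold with $\Lambda = 1$ and every $\lambda \in (0, 1/2)$.
Since $v = a_0$, we have $h_1(\lambda) = (1-\lambda)^n$ and $h_1(\Lambda) = 0$.

The first step gives $\theta^{[2]} = 0$ and $\theta_{-1}^{[2]} = a_0$.
The later steps are
\begin{align*}
    F_{k+1}(\theta) = \frac{1}{2}\langle a_k, \theta\rangle \, a_k + \frac{\varepsilon}{2} \tanh\left(\frac{\langle b_k, \theta\rangle}{\varepsilon}\right) b_k .
\end{align*}
Each of them fixes the origin and has Jacobian $I/2$ there.
Thus $\theta^{[T]} = 0$ and $\Delta\theta_{-1} = 2^{-n} a_0$ for every $\varepsilon$.
On the other hand, the second term of $F_{k+1}$ has norm at most $\varepsilon/2$, and $\langle a_k, a_{k-1}\rangle = \cos\alpha$.
By induction on $k$, we obtain $\theta_{-1}^{[k+2]} \to 2^{-k} (\cos\alpha)^k a_k$ as $\varepsilon \to 0$.
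Since $a_n = -a_0$,
\begin{align*}
    \frac{e_T}{h_1(\lambda)} \to 1 + \cos^n\frac{\pi}{n} \qquad \text{as } \varepsilon \downarrow 0 \text{ and } \lambda \uparrow \frac{1}{2} .
\end{align*}
The right-hand side tends to $2$ as $n \to \infty$.
Already for $n = 6$ it equals $91/64 > \sqrt{2}$, which contradicts (\ref{eq:claimed}).
\end{proof}

\end{document}
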